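# Exact linearization of fully nonlinear 1D parabolic equations with Gevrey nonlinearity using flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully nonlinear 1-D parabolic equation, insulated at one end and controlled at the other, whose nonlinearity is Gevrey of order less than 2. We show that its smooth solutions are conjugate to solutions of the linear heat equation on a rod with a moving end. The conjugacy is defined on all smooth compatible states, has open range, and preserves the flat output. It characterizes, with no smallness assumption, the states at which a smooth solution can end, and gives local exact controllability to these states around every steady state. For conjugacies preserving the flat output, the moving end is in general necessary and the exponent 2 is sharp.

## 1. Introduction

The flatness approach (Fliess et al., 1995) describes the motions of a control system through a freely chosen output. For the heat equation this output is the temperature $y$ at an insulated end, and the solution is
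$$w(t,r)=\sum_{i\ge0}y^{(i)}(t)\frac{r^{2i}}{(2i)!}\tag{1}$$
(Laroche et al., 2000). Martin et al. (2013) derived null controllability from this series. It was then applied to the reachable states (Martin et al., 2016), which are now known to form spaces of holomorphic functions on a square (Dardé and Ervedoza, 2018; Hartmann and Orsoni, 2021; Kellay et al., 2022).

The nonlinear theory is much less complete. Lin Guo and Littman (1995) controlled semilinear equations through a sideways Cauchy problem in a Gevrey class. Lynch and Rudolph (2002) used power series for quasilinear equations, under a condition on the size of the flat output. Laurent and Rosier (2020) proved exact controllability for analytic semilinear equations on $[-1,1]$, between small states holomorphic in a disc of radius larger than about $4.81$. Ervedoza et al. (2022) reached the square, again for small data and analytic semilinear terms. Kumar et al. (2026) compare quasilinear and linear null control problems approximately, for small data.

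In finite dimension a flat system is equivalent to a linear one (Fliess et al., 1999). For parabolic equations, exact equivalences are known for linear equations (Colton, 1977; Smyshlyaev and Krstic, 2004) and for special nonlinear ones, such as Burgers' equation and that of Bluman and Kumei (1980). The closest general construction is that of Vazquez and Krstic (2008), who seek a linearizing Volterra series when the principal part is linear; see Krstic (2026) for transport equations.

In this paper we linearize the system
$$\theta_t=F(x,\theta,\theta_x,\theta_{xx}),\tag{2}$$
$$\theta_x(t,0)=0,\tag{3}$$
$$\theta_x(t,1)=u(t).\tag{4}$$
The diffusivity may depend on the solution, and $F$ need not be analytic. Under the Gevrey assumption (H) below, we associate with each smooth compatible state $\theta$ an even function $w$ on $[-\ell,\ell]$, where $\ell$ is the *optical length* of the state. This map is a homeomorphism onto an open set, and $\theta$ solves (2) exactly when $w$ solves the heat equation (Section 3, Theorem 6).

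It follows that a smooth solution can end at $\theta$ if and only if $w$ is holomorphic, with bounded derivatives, in the square with diagonal $[-\ell,\ell]$. The system is also locally exactly controllable to these states (Section 4). The variation of $\ell$ and the Gevrey exponent are then shown to be unavoidable (Section 5), and we close with examples (Section 6). All solutions considered are smooth, and the map is not onto in general.

The proof turns (2) into a wave equation whose nonlinearity is computed with a convolution product (Section 2). Passing from heat to waves is the idea of Kannai (1977), and is related to Borel summation (Lutz et al., 1999). Convolution algebras with exponential weights are standard in that theory (Costin and Tanveer, 2007). What allows fully nonlinear equations here is that the product gains a derivative. As in the paralinearization of Bony (1981), the principal part then becomes linear.

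We now fix the setting. A smooth function $g(x,a)$ on an open subset of $\mathbb R\times\mathbb R^3$ is *of class $\mathcal G$* if, for every compact set, every $j\ge0$ and every $\varepsilon>0$, there is $M$ such that on this set
$$|\partial_x^j\partial_a^\alpha g|\le M\varepsilon^{|\alpha|}\alpha!^2\qquad\forall\alpha\in\mathbb N^3.\tag{5}$$
This class is stable under differentiation. It contains the functions that are Gevrey of order $s<2$, i.e. whose derivatives of order $n$ are locally bounded by $C^{n+1}n!^s$.

The function $F(x,\theta,p,q)$ is smooth on $\Omega\times\mathbb R$, with $\Omega\subset\mathbb R^3$ open, and $F_q>0$. Hence (2) can be written
$$\theta_{xx}=G(x,\theta,\theta_x,\theta_t),\tag{6}$$
where $G(x,\theta,p,v)$ is smooth on an open set $\mathcal O\subset\mathbb R^4$ and $G_v=1/F_q$. Our standing assumption is
$$G\text{ is of class }\mathcal G.\tag{H}$$
It holds whenever $F$ is Gevrey of order $s<2$. Indeed the Gevrey classes of order $s\geq1$, and in one variable the class (5), are stable under composition and local inversion (Komatsu, 1979; Rainer and Schindl, 2016).

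It is convenient to let the length of the rod vary. Let $\theta\in C^\infty([0,L])$ with $(x,\theta,\theta')\in\Omega$ on $[0,L]$. Equation (2) has a unique formal solution $\sum_i\theta_i(x)t^i/i!$ with $\theta_0=\theta$. We call $(L,\theta)$ a *state* if $\theta_i'(0)=0$ for all $i$; these are the compatibility conditions forced by (3). We write $\mathcal S$ for the set of states and $\mathcal S_1$ for those with $L=1$. The optical length of a state is
$$\ell:=\int_0^Lc(x)\,dx,\qquad c:=F_q(x,\theta,\theta',\theta'')^{-1/2}.\tag{7}$$

Likewise $\mathcal W$ is the set of pairs $(\ell,w)$ with $\ell>0$ and $w\in C^\infty([-\ell,\ell])$ even. Convergence in $\mathcal S$ or $\mathcal W$ means convergence of the lengths, together with $C^\infty$ convergence of the functions rescaled to unit length. A path is *smooth* if its length is smooth in $t$ and its rescaled function is jointly smooth. Solutions of (2)–(4) are smooth paths in $\mathcal S_1$ satisfying (2), the control being read from (4). The *flat output* is $y(t):=\theta(t,0)$.

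## 2. The nonlinearity acts on the flatness series

We begin formally. Fix a time, and for each $x$ use $\theta(\cdot,x)$ as the flat output in (1):
$$W(r,x):=\sum_{i\ge0}\partial_t^i\theta(t,x)\,e_i(r),\qquad e_i(r):=\frac{r^{2i}}{(2i)!}.$$
Then $\partial_t$ becomes $D:=\partial_r^2$. By Leibniz' rule, multiplication becomes the product
$$e_i\star e_j:=\binom{i+j}{i}e_{i+j}.\tag{8}$$
So $W$ should satisfy
$$W_{xx}=G^\star(x,W,W_x,W_{rr}),\qquad W_x(r,0)=0,\tag{9}$$
where $G^\star$ is $G$ evaluated with this product. The series diverges for a general state, so we shall define $W$ by (9) instead. This section makes sense of $G^\star$.

On even polynomials $\star$ is commutative and associative, with unit $1$. It commutes with dilations of $r$, and $D$ is a derivation for it. Let $E^k$ be the space of even $C^k$ functions on $[-1,1]$; other intervals are handled by dilation. For $0\le\rho\le1$ and $\lambda\ge0$ set
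$$\|A\|_k:=\max_{j\le k}\ \sup_{|r|\le\rho}e^{-\lambda r^2}|A^{(j)}(r)|.$$
*All constants in this section are independent of $\rho$ and $\lambda$.* Since odd derivatives vanish at $0$, we have $\|A\|_{2m}=\max_{j\le m}\|D^jA\|_0$. Throughout, $k=2m\ge6$ is even.

**Lemma 1.** *The product $\star$ extends continuously to $E^k$. If $N_1,\dots,N_n\in E^k$ vanish at $0$, then*
$$\|N_1\star\cdots\star N_n\|_k\le\frac{C^n}{n!}\prod_j\|N_j\|_k,\tag{10}$$
$$\|N_1\star N_2\|_{k+1}\le C\|N_1\|_k\|N_2\|_k.\tag{11}$$

*Proof.* By density it suffices to treat even polynomials. Denote by $\langle\cdot\rangle$ the mean over $\omega$ in the unit sphere of $\mathbb R^3$. The moments
$$\langle\omega_1^{2i}\omega_2^{2j}\rangle=\frac{(2i)!\,(2j)!\,(i+j)!}{i!\,j!\,(2i+2j+1)!}$$
give $\int_0^rA\star B=r\langle A(r\omega_1)B(r\omega_2)\rangle$.

For $N(0)=0$ put $N^\flat(r):=\int_0^1\sigma N''(\sigma r)\,d\sigma$, so that $\|N^\flat\|_j\le\frac12\|N\|_{j+2}$. One checks on the $e_i$ that $N=2e_1\star N^\flat$ and $2e_1\star B=r\int_0^rB$. Therefore
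$$N\star B(r)=r\int_0^rN^\flat\star B=r^2\langle N^\flat(r\omega_1)B(r\omega_2)\rangle.\tag{12}$$
Now $\omega_1^2+\omega_2^2\le1$, and $\omega_2$ is uniformly distributed on $[-1,1]$. Hence for $0\le r\le\rho$
$$e^{-\lambda r^2}|N\star B(r)|\le\|N\|_2\,\frac r2\int_0^re^{-\lambda\sigma^2}|B(\sigma)|\,d\sigma.$$
We iterate this inequality, using $e_1^{\star n}=n!\,e_n\le1/n!$, and obtain
$$\|N_1\star\cdots\star N_n\star B\|_0\le\frac1{n!}\|B\|_0\prod_j\|N_j\|_2.$$
In particular $\|A\star B\|_0\le3\|A\|_2\|B\|_0$ for every $A$. The first equality in (12) then gives
$$\|N\star B\|_1\le C\|N\|_4\|B\|_0.$$

To prove (10), apply $D^j$ with $j\le m$. This produces $n^j$ terms. In each of them at least $n-m$ factors are not differentiated, and at most one factor receives $D^m$. The sum is thus bounded by $3^mn^m\prod_i\|N_i\|_k/\max(n-m,0)!$, which gives (10).

For (11) it remains to bound $\|D^jN_1\star D^{m-j}N_2\|_1$. By symmetry we may assume $j\le m/2$, hence $j\le m-2$. Write this term as
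$$D^jN_1(0)\,D^{m-j}N_2+\bigl(D^jN_1-D^jN_1(0)\bigr)\star D^{m-j}N_2.$$
The first part vanishes if $j=0$, and otherwise is bounded by $\|N_1\|_k\|N_2\|_{k-1}$. The second is bounded by $C\|N_1\|_{2j+4}\|N_2\|_k$, and $2j+4\le k$. ∎

Since $A\star B-A(0)B=B(0)(A-A(0))+(A-A(0))\star(B-B(0))$, we also have
$$\|A\star B-A(0)B\|_{k+1}\le C\bigl(|B(0)|\,\|A\|_{k+1}+\|A\|_k\|B\|_k\bigr).\tag{13}$$

Let $g$ be of class $\mathcal G$ on $\mathcal O$, and write $g_i:=\partial g/\partial a_i$. For $U\in(E^k)^3$ put $a:=U(0)$ and $N:=U-a$. When $(x,a)\in\mathcal O$ we define
$$g^\star(x,U):=\sum_\alpha\frac{\partial_a^\alpha g(x,a)}{\alpha!}N^{\star\alpha}=g(x,a)+\sum_ig_i(x,a)N_i+Q(x,U),\tag{14}$$
where $Q$ collects the terms with $|\alpha|\ge2$.

**Proposition 2.** *The series converges, and $Q$ is a smooth map with values in $E^{k+1}$. In the above seminorms, $Q$ and its differentials are bounded by constants depending only on $\|U\|_k$ and on a compact set containing $(x,a)$. The chain rule*
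$$\delta\,g^\star(x,U)=\sum_ig_i^\star(x,U)\star\delta U_i\tag{15}$$
*holds when $\delta$ is differentiation with respect to a parameter in $U$, and when $\delta=D$ and $U\in(E^{k+2})^3$. In the latter case, with a constant of the same kind,*
$$\|Q\|_{k+3}\le C(1+\|U\|_{k+2}).\tag{16}$$

*Proof.* By (10) and (11), $\|N^{\star\alpha}\|_{k+1}\le(C\|N\|_k)^n/n!$ for $n=|\alpha|\ge2$. By (5), the corresponding term of (14) is at most $M(\varepsilon C\|N\|_k)^n$, with $\varepsilon$ arbitrary. Differentiation in $(x,a)$ replaces $g$ by another function of class $\mathcal G$, and differentiation in $N$ costs a power of $n$. So all the differentiated series converge, with the stated bounds.

Formula (15) follows by termwise differentiation. It gives
$$DQ=\sum_i\bigl(g_i^\star-g_i(x,a)\bigr)\star DU_i.$$
Now $\|g_i^\star\|_k\le C$, $\|g_i^\star\|_{k+1}\le C(1+\|U\|_{k+1})$ and $|DU(0)|\le\|U\|_k$. Hence (13) yields (16). ∎

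Two further properties follow from the construction. First, the restriction of $g^\star(x,U)$ to $[-\rho,\rho]$ depends only on that of $U$. Second, the map
$$JA:=\sum_iD^iA(0)\,t^i/i!$$
sends $\star$ to the product of formal series, $D$ to $\partial_t$, and $g^\star(x,U)$ to $g(x,JU)$. For $U\in(E^k)^3$ this holds modulo $t^{m+1}$.

## 3. The equation is equivalent to the heat equation

A *lift* of the state $(L,\theta)$ is a smooth solution $W$ of (9) on the curved triangle
$$0\le x\le L,\qquad|r|\le\int_x^Lc,$$
which is even in $r$ and satisfies $W(0,x)=\theta(x)$. Applying $J$ to (9) shows that $JW$ is the formal solution of (2), that is, $D^iW(0,x)=\theta_i(x)$.

The conjugacy will send the trace of the lift on $r=0$ to its trace on $x=0$. We therefore solve (9) in two directions: in $r$, where there is no blow-up (Lemma 3), and in $x$, where solvability is an open condition (Lemma 4).

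We first straighten the triangle. Define $X(\xi)$ by $\int_0^{X(\xi)}c=\ell\xi$, and set
$$h:=X',\qquad V(r,\xi):=W(\ell r,X(\xi))\quad\text{on }\Delta:=\{\xi\ge0,\ |r|+\xi\le1\}.$$
Put $U:=(V,V_\xi/h,V_{rr}/\ell^2)$ and $a:=U|_{r=0}$. By (14),
$$G^\star(X,U)=G_v(X,a)\,\ell^{-2}V_{rr}+P,$$
where
$$P:=G(X,a)+G_\theta(X,a)N_1+G_p(X,a)N_2-G_v(X,a)a_3+Q(X,U).$$
Although $P$ involves $V_{rr}$, it behaves as a first-order term. Indeed, by Proposition 2, it is a smooth function of $(\ell,X,h,V,V_\xi)\in\mathbb R^3\times E^{k+2}\times E^{k+1}$ with values in $E^{k+1}$. Equation (9) becomes
$$V_{\xi\xi}-V_{rr}=h^2P+\frac{h'}hV_\xi,\qquad V_\xi(r,0)=0,\tag{17}$$
while the definition of $X$ reads
$$X'=h=\eta(X,a):=\ell\,G_v(X,a)^{-1/2},\qquad X(0)=0.\tag{18}$$

Conversely, a smooth even solution of (17)–(18) gives a lift of $L:=X(1)$, $\theta:=W(0,\cdot)$. This pair is a state, because $\theta_i'(0)=D^iW_x(0,0)=0$, and its optical length is $\ell$.

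Let $Y^k$ be the Banach space of even functions on $\Delta$ whose $r$-derivatives of order at most $k$ are continuous. Extending each slice $\xi=\text{const}$ by its Taylor polynomials at the endpoints gives a continuous curve in $E^k$. The maps of Section 2 therefore act smoothly on these spaces. On the slice $\xi$ we always take $\rho=1-\xi$.

If $V$ and $V_\xi$ belong to every $Y^k$, and $X,h$ are smooth, then a solution of (17) is smooth on $\Delta$: the higher $\xi$-derivatives are obtained successively from the equation. The same argument transfers dependence on parameters from these spaces to $C^\infty(\Delta)$.

**Lemma 3.** *Every state has exactly one lift. The pair $(\ell,V)$ depends continuously on the state, and is smooth along smooth paths.*

*Proof.* The state determines $\ell$, $X$ and $h$, so only (17) has to be solved. Denote its right-hand side by $\mathcal M(V)$. Following Borel, set
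$$\overline V(r,\xi):=\sum_{i\ge0}\ell^{2i}\theta_i(X(\xi))\,e_i(r)\,\chi(r/\varepsilon_i).$$
Here $\chi$ is an even cutoff equal to $1$ near $0$, and $\varepsilon_i\to0$ fast enough for the series to converge in $C^\infty$. The compatibility conditions give $\overline V_\xi(r,0)=0$.

Any lift has the same Taylor series as $\overline V$ at $r=0$. So we seek $V=\overline V+Z$ with $Z$ in the space
$$\mathcal Z^k:=\{Z\in Y^{k+2}:\ Z_\xi\in Y^{k+1},\ \partial_r^jZ(0,\cdot)=0\text{ for }j\le k+2\},$$
normed by $|Z|_\lambda:=\sup_\xi(\|Z\|_{k+2}+\|Z_\xi\|_{k+1})$. The problem is
$$Z_{rr}-Z_{\xi\xi}=b[Z]:=\overline V_{\xi\xi}-\overline V_{rr}-\mathcal M(\overline V+Z),\qquad Z_\xi(r,0)=0.$$

The $r$-derivatives of $b[Z]$ of order at most $k+1$ vanish at $r=0$. For odd orders this is parity. For even orders it follows by applying $J$, since $Z$ does not change $JU$ modulo $t^{m+1}$ and the formal solution satisfies (6).

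For any $b\in Y^{k+1}$ with this vanishing property, let $Z=\mathcal Tb$ be the even solution of the linear problem with zero Cauchy data at $r=0$. For $r\ge0$, d'Alembert's formula gives
$$(Z_r\pm Z_\xi)(r,\xi)=\int_0^rb(r-\sigma,|\xi\pm\sigma|)\,d\sigma.\tag{19}$$
We may differentiate $k+1$ times in $r$ under the integral, without boundary terms. Thus $\mathcal Tb\in\mathcal Z^k$. Since $r^2-(r-\sigma)^2\ge\sigma^2$, we get for $\lambda>0$
$$|\mathcal Tb|_\lambda\le C\Bigl(\int_0^\infty e^{-\lambda\sigma^2}d\sigma\Bigr)\sup_\xi\|b\|_{k+1}\le\frac C{\sqrt\lambda}\sup_\xi\|b\|_{k+1}.\tag{20}$$

The point $a(\xi)=(\theta,\theta',\theta_1)(X(\xi))$ does not depend on $Z$. By Proposition 2, $b[\cdot]$ is therefore bounded and Lipschitz on each ball $|Z|_\lambda\le R$, with constants independent of $\lambda$. For $\lambda$ large, $Z\mapsto\mathcal Tb[Z]$ is a contraction of this ball, and has a fixed point.

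Two fixed points in $\mathcal Z^k$ lie in a common ball for all $\lambda$, because $|Z|_\lambda\le|Z|_0$. Hence they coincide. The fixed point is then the same for every $k$, and gives the unique lift.

Finally, consider a convergent sequence of states, or a smooth path on a compact interval. The $\varepsilon_i$, and for each $k$ the number $\lambda$, can be chosen uniformly. The contraction then depends continuously, respectively smoothly, on the parameter, and so does its fixed point. ∎

**Lemma 4.** *Given $(\ell,w)\in\mathcal W$, at most one state has optical length $\ell$ and a lift with $W(\cdot,0)=w$. The pairs for which such a state exists form an open set. On this set the state depends continuously on $(\ell,w)$, and is smooth along smooth paths.*

*Proof.* Now $X$ and $h$ are unknown. Equation (17) can be written $(V_\xi/h)_\xi=V_{rr}/h+hP$. It implies that the derivative of $\eta(X,a)$ in $\xi$ equals
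$$H:=\eta_xh+\nabla_a\eta\cdot\Bigl(V_\xi,\ \frac{V_{rr}}h+hP,\ \frac{\partial_r^2V_\xi}{\ell^2}\Bigr)\Big|_{r=0}.$$
This is a smooth scalar function of the same arguments as $P$. Consider the system
$$X'=h,\qquad h'=H,\qquad V_{\xi\xi}-V_{rr}=\mathcal N:=h^2P+\frac HhV_\xi,\tag{21}$$
with the data at $\xi=0$
$$X=0,\qquad h=\ell\,G_v(0,w(0),0,w''(0))^{-1/2},\qquad V=w(\ell\,\cdot),\qquad V_\xi=0.$$
Along its solutions $h-\eta(X,a)$ is constant, hence zero. So (21) is equivalent to (17)–(18) with $V(\cdot,0)=w(\ell\,\cdot)$.

We integrate the two ordinary differential equations, and use
$$(V_\xi\pm V_r)(r,\xi)=\pm V_r(r\pm\xi,0)+\int_0^\xi\mathcal N\bigl(r\pm(\xi-\zeta),\zeta\bigr)\,d\zeta.$$
This turns (21) into an equation
$$\mathbf U=\mathbf U^0(\ell,w)+\mathcal K(\ell,\mathbf U)$$
for $\mathbf U=(X,h,V,V_\xi)$ in $\mathcal Y^k:=C([0,1])^2\times Y^{k+2}\times Y^{k+1}$. The map $\mathcal K$ is smooth on the open set where $h>0$ and $(X,a)\in\mathcal O$. Take $\lambda=0$ and put
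$$n_k(\mathbf U,\xi):=|X|+|h|+\|V\|_{k+2}+\|V_\xi\|_{k+1}.$$
By Proposition 2, the differential of $\mathcal K$ in $\mathbf U$ satisfies, locally uniformly,
$$n_k(d\mathcal K\,\mathbf U',\xi)\le C\int_0^\xi n_k(\mathbf U',\zeta)\,d\zeta.$$

Uniqueness follows by Gronwall's lemma. The same estimate gives $\|(d\mathcal K)^n\|\le C^n/n!$, so $I-d\mathcal K$ is invertible. Suppose a solution exists for some pair $(\ell,w)$. The implicit function theorem with $k=6$ then provides a solution in $\mathcal Y^6$ for all nearby pairs.

We check that a solution in $\mathcal Y^k$ with smooth data belongs to $\mathcal Y^{k+2}$. Picard iteration solves (21) at the level $k+2$ from any slice $\xi_0$ on which $n_{k+2}$ is finite. The length of existence depends only on $n_{k+2}(\mathbf U,\xi_0)$ and on the compact range of $(X,h,a)$. By uniqueness this local solution is $\mathbf U$. Along it, (16) gives
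$$|H|+\|\mathcal N\|_{k+3}\le C(1+n_{k+2}),$$
where $C$ depends only on the solution in $\mathcal Y^k$. Gronwall's lemma bounds $n_{k+2}$, so the continuation reaches $\xi=1$.

The solution thus lies in every $\mathcal Y^k$. Differentiating (21) successively in $\xi$ shows that $X$, $h$ and $V$ are smooth, which proves openness. The implicit function theorem at each level $k$ gives the asserted dependence on $(\ell,w)$. ∎

**Lemma 5.** *Let $W$ be a lift, and evaluate $G_\theta^\star,G_p^\star,G_v^\star$ at $(x,W,W_x,W_{rr})$. Let $Z$ be smooth on the same triangle, even in $r$, and such that*
$$Z_{xx}=G_\theta^\star\star Z+G_p^\star\star Z_x+G_v^\star\star Z_{rr},\qquad Z_x(r,0)=0.\tag{22}$$
*If $Z(\cdot,0)=0$ or $Z(0,\cdot)=0$, then $Z=0$.*

*Proof.* The value of $G_v^\star$ at $r=0$ is $c^2$. By (13), in the variables of $\Delta$ the equation reads $Z_{rr}-Z_{\xi\xi}=b$, with
$$\|b\|_7\le C(\|Z\|_8+\|Z_\xi\|_7)$$
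on each slice, uniformly in $\lambda$. If $Z(\cdot,0)=0$, we conclude by d'Alembert's formula in $\xi$ and Gronwall's lemma.

If $Z(0,\cdot)=0$, apply $J$ to (22). Since $c>0$, induction gives $D^iZ(0,\cdot)=0$ for all $i$. Then $Z=\mathcal Tb$, and (20) gives $|Z|_\lambda\le C\lambda^{-1/2}|Z|_\lambda$. Hence $Z=0$. ∎

The three lemmas combine into the main result.

**Theorem 6.** *Assume (H). For a state with optical length $\ell$ and lift $W$, set*
$$\Phi(L,\theta):=(\ell,w),\qquad w:=W(\cdot,0).$$
*Then $\Phi$ is a homeomorphism from $\mathcal S$ onto an open subset of $\mathcal W$. Both $\Phi$ and $\Phi^{-1}$ take smooth paths to smooth paths. Moreover:*

1. *$w(0)=\theta(0)$.*
2. *$\Phi$ is triangular: it sends the restriction of $\theta$ to $[0,L']$ to the restriction of $w$ to $[-\ell',\ell']$, where $\ell'=\int_0^{L'}c$.*
3. *A smooth path in $\mathcal S$ satisfies (2) if and only if its image satisfies $w_t=w_{rr}$.*

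*Proof.* The first two assertions are Lemmas 3 and 4. Item 1 holds because both sides equal $W(0,0)$. Item 2 holds because a lift, restricted to the smaller triangle, is a lift of the restricted state.

For item 3, let $W(t,r,x)$ be the lifts along a smooth path. By (15), both $W_t$ and $W_{rr}$ solve (22) at each time. So does $Z:=W_t-W_{rr}$, whose traces are
$$Z|_{r=0}=\theta_t-F(x,\theta,\theta_x,\theta_{xx}),\qquad Z|_{x=0}=w_t-w_{rr}.$$
By Lemma 5, one trace vanishes if and only if the other does. ∎

When $F_q$ depends only on $x$, the optical length is constant on $\mathcal S_1$ and the linear rod is fixed. In general its end moves. Along a solution,
$$\ell'(t)=c(t,L(t))\,L'(t)+\int_0^{L(t)}c_t(t,x)\,dx.\tag{23}$$
By (2), the integral is a continuous function of the state.

## 4. Exact controllability

Let $\Diamond_\ell:=\{z\in\mathbb C:|\operatorname{Re}z|+|\operatorname{Im}z|<\ell\}$. Let $A^\infty(\Diamond_\ell)$ be the Fréchet space of holomorphic functions on this square whose derivatives of all orders are bounded. Write $\Gamma(\tau,z):=(4\pi\tau)^{-1/2}e^{-z^2/4\tau}$.

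We need two facts on the linear equation: a necessary condition on final states (Lemma 7) and a steering construction (Lemma 8). For a fixed rod, results of this kind are contained in the works quoted in the introduction. The rotation $r\mapsto ir$ used below appears in Strohmaier and Waters (2022). We include proofs because the end moves.

**Lemma 7.** *If a smooth path $(\ell(t),w(t))$, $t_1\le t\le t_2$, solves the heat equation, then $w(t)\in A^\infty(\Diamond_{\ell(t)})$ for $t_1<t\le t_2$. The bounds are locally uniform in $t$.*

*Proof.* Extend $w$ smoothly to $[t_1,t_2]\times\mathbb R$, with compact support. The function $b:=w_t-w_{rr}$ vanishes for $|r|\le\ell(t)$. Up to an entire function coming from the value at $t_1$, $\partial_r^jw(t,z)$ equals
$$\int_0^{t-t_1}\!\!\int_{\mathbb R}\Gamma(\tau,z-\zeta)\,\partial_\zeta^jb(t-\tau,\zeta)\,d\zeta\,d\tau.$$
On the support of the integrand, $|\zeta|\ge\ell(t)-K\tau$, where $K:=\max|\ell'|$. For $z\in\Diamond_{\ell(t)}$ this gives $|\zeta-\operatorname{Re}z|\ge|\operatorname{Im}z|-K\tau$, hence $\operatorname{Re}(z-\zeta)^2\ge-C\tau$. So $|\Gamma|\le C\tau^{-1/2}$, and the integral is holomorphic and bounded on the square. ∎

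**Lemma 8.** *Let $T>0$, $K\ge0$ and $0<\ell^0\le\ell^1+KT$, with $\ell^1>0$. Let $v^0\in C^\infty([-\ell^0,\ell^0])$ and $v^1\in A^\infty(\Diamond_{\ell^1})$ be even, and real on the real axis. There is a smooth even solution $v$ of the heat equation on*
$$\Sigma:=\{0\le t\le T,\ |r|\le\ell^1+K(T-t)\}$$
*such that $v(0)$ extends $v^0$ and $v(T)=v^1$. Each derivative of $v$ is bounded by finitely many seminorms of $v^0$ and $v^1$, locally uniformly in $\ell^0,\ell^1$.*

*Proof.* We use the continuous linear extension operator of Seeley (1964), followed by a cutoff, to extend smooth even functions on an interval to compactly supported even functions on $\mathbb R$. Let $v_-$ be the free heat flow of the extension of $v^0$.

Next put $\psi(z):=v^1(iz)$. This function belongs to $A^\infty(\Diamond_{\ell^1})$ and is real on the real axis. Extend it from $[-\ell^1,\ell^1]$ to $\mathbb R$, and set
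$$\Psi(\tau,z):=\int_{\mathbb R}\Gamma(\tau,z-\zeta)\psi(\zeta)\,d\zeta,\qquad v_+(t,r):=\Psi(T-t,ir).$$
Then $v_+$ is real and even, and solves the heat equation for $t<T$.

We show that $v_+$ is smooth on $\Sigma$. Let $z$ be within distance $K\tau$ of a point $z_0$ of the closed square. In the integral for $\partial_z^j\Psi$, put the derivatives on $\psi$, and replace $[-\ell^1,\ell^1]$ by the broken line through $z_0$. On the new contour $\operatorname{Re}(z_0-\zeta)^2\ge0$, so $\operatorname{Re}(z-\zeta)^2\ge-C\tau$. Hence
$$|\partial_z^j\Psi(\tau,z)|\le C_j\tau^{-1/2}\qquad\forall j\ge0.$$
Since $\partial_\tau\partial_z^j\Psi=\partial_z^{j+2}\Psi$, integration from $\tau$ to $T$ shows that all the derivatives are in fact bounded. The limit $\Psi(0,\cdot)$ is holomorphic on the square and equals $\psi$ on its real diagonal, hence everywhere. Thus $v_+(T)=v^1$.

It remains to join $v_-$ and $v_+$, as in Martin et al. (2013). Their flat outputs $y_\pm(t):=v_\pm(t,0)$ are analytic on $(0,T)$. Take $\phi$ Gevrey of order $3/2$, equal to $1$ for $t\le T/3$ and to $0$ for $t\ge2T/3$. Insert
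$$y:=\phi y_-+(1-\phi)y_+$$
into (1). For $y$ Gevrey of order less than 2, this series converges with all its derivatives for bounded $r$ and solves the heat equation (Martin et al., 2013, Proposition 1, after scaling). As $v_\pm(t,\cdot)$ are entire, the sum equals $v_-$ for $0<t\le T/3$ and $v_+$ for $2T/3\le t<T$. It is the required solution. Every step is linear and continuous in the data, which gives the bounds. ∎

Let $\mathcal R$ be the set of $\theta\in\mathcal S_1$ whose image $(\ell,w)$ under $\Phi$ satisfies $w\in A^\infty(\Diamond_\ell)$. We give it the topology induced by $(\ell,w(\ell\,\cdot))\in\mathbb R\times A^\infty(\Diamond_1)$.

**Theorem 9.** *Assume (H). A state $\theta^1\in\mathcal S_1$ is the final value of a smooth solution of (2)–(4), on some time interval of positive length, if and only if $\theta^1\in\mathcal R$.*

*Proof.* Necessity follows from Theorem 6 and Lemma 7.

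Conversely, let $\Phi(\theta^1)=(\ell^1,w^1)$ with $w^1\in A^\infty(\Diamond_{\ell^1})$. Lemma 8 gives a solution of the heat equation ending at $w^1$, with length $\ell(t)=\ell^1+K(T-t)$. For $t$ near $T$ this path lies in the open range of $\Phi$. It is therefore the image of a solution $(L(t),\theta(t))$ of (2) ending at $(1,\theta^1)$.

At $t=T$ the integral in (23) depends only on $\theta^1$. Choosing $K$ large makes $L'(T)<0$. Then $L(t)\ge1$ near $T$, and we restrict $\theta$ to $[0,1]$. ∎

**Theorem 10.** *Assume (H). Let $\overline\theta$ be a smooth solution of (2)–(3) on $[0,T]\times[0,\overline L]$, with $T>0$ and $\overline L>1$. There are neighbourhoods of $\overline\theta(0)|_{[0,1]}$ in $\mathcal S_1$ and of $\overline\theta(T)|_{[0,1]}$ in $\mathcal R$ with the following property. Every $\theta^0$ in the first is steered in time $T$ to every $\theta^1$ in the second by a smooth solution of (2)–(4).*

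*This applies, for every $T>0$, to every steady state on $[0,1]$.*

*Proof.* Write $\Phi(\overline L,\overline\theta)=(\overline\ell,\overline w)$. Let $\mu(t)<\overline\ell(t)$ be the optical length of $\overline\theta(t)|_{[0,1]}$. Choose $\kappa>0$ so small that
$$\ell_*(t):=\mu(t)+\kappa(T-t)<\overline\ell(t)\qquad\text{on }[0,T].$$
By triangularity, $(\ell_*,\overline w)$ is the image of the restriction of $\overline\theta$ to a rod of length $L_*(t)$. We have $L_*>1$ on $[0,T)$ and $L_*(T)=1$. By (23), $L_*'(T)<0$.

Let $\Phi(\theta^j)=(\ell^j,w^j)$ for $j=0,1$. Apply Lemma 8 with
$$v^0:=w^0-\overline w(0),\qquad v^1:=w^1-\overline w(T),\qquad K:=\kappa+\max|\mu'|.$$
By Lemma 7, $\overline w(T)$ is holomorphic on a square larger than $\Diamond_{\mu(T)}$. So $v^0$ and $v^1$ tend to $0$ as $\theta^0$ and $\theta^1$ approach the reference states, and so does $v$.

Set $\ell(t):=\ell_*(t)+\ell^1-\mu(T)$. The path $(\ell,\overline w+v)$ is well defined for data close to the reference. It converges uniformly to the compact path $(\ell_*,\overline w)$. Hence it lies in the range of $\Phi$, and is the image of a solution $(L(t),\theta(t))$ of (2) ending at $(1,\theta^1)$.

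By continuity of $\Phi^{-1}$ and (23), $L\to L_*$ in $C^1([0,T])$. Since $L(T)=1$, the properties of $L_*$ imply $L\ge1$ on $[0,T]$ for data close enough.

Finally, $\ell(0)>\ell^0$ and $\overline w(0)+v(0)$ extends $w^0$. By triangularity and injectivity of $\Phi$, $\theta(0)$ extends $\theta^0$. The restriction of $\theta$ to $[0,1]$ is the required solution.

A steady state extends to a longer rod through the ordinary differential equation $\theta''=G(x,\theta,\theta',0)$. This proves the last assertion. ∎

By Theorem 9, $\mathcal R$ cannot be replaced by a larger class of targets.

## 5. Optimality

We first show that the end of the linear rod must move whenever the optical length is not constant.

**Proposition 11.** *Assume (H). Let $\Psi$ be a continuous injection of $\mathcal S_1$ into the even smooth functions on a fixed interval $[-\ell_0,\ell_0]$, with open range. Suppose it sends smooth solutions of (2)–(4) to smooth solutions of the heat equation with the same flat output. Then every state in $\mathcal S_1$ has optical length $\ell_0$, and $\Phi(1,\theta)=(\ell_0,\Psi(\theta))$.*

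*Proof.* The set $\mathcal R$ is dense in $\mathcal S_1$. To see this, extend a state to a slightly longer rod, approximate its image by even polynomials, apply $\Phi^{-1}$, and restrict to $[0,1]$.

Write $\Phi(1,\theta)=(\ell,w)$. If $\theta\in\mathcal R$, then by Theorem 9 and Lemma 7 the functions $w$ and $\Psi(\theta)$ are analytic inside their intervals. Both have the Taylor series (1) at $0$, so they agree on their common interval. By density this holds for all $\theta\in\mathcal S_1$.

If $\ell>\ell_0$, triangularity shows that a small change of $\theta$ near $x=1$ leaves $\Psi(\theta)$ unchanged. This contradicts injectivity.

If $\ell<\ell_0$, openness of the range provides $\tilde\theta\ne\theta$ with $\Psi(\tilde\theta)=\Psi(\theta)$ on $[-\ell,\ell]$. Restrict both states to the smaller of their two optical lengths. The restrictions have the same image under $\Phi$, so they coincide. One of them has length $1$, hence $\tilde\theta=\theta$, again a contradiction. ∎

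Next we show that (H) is the exact regularity condition for reaction terms without zeros.

**Proposition 12.** *Consider $\theta_t=\theta_{xx}+f(\theta)$ with the condition (3), where $f\in C^\infty(\mathbb R)$ has no zero.*

1. *If $f$ is not Gevrey of order 2, some smooth solution has a flat output that no smooth solution of the heat equation has, on any rod, fixed or moving.*
2. *The function $f$ is of class $\mathcal G$ if and only if, for every $L>0$, each smooth solution on $[0,L]$ shares its flat output with a smooth solution of the heat equation on the same rod.*

*Proof.* If $f$ is of class $\mathcal G$, Theorem 6 applies with $\ell=L$.

For the other assertions, let $y$ be a maximal solution of $y'=f(y)$. It is a diffeomorphism of an interval onto $\mathbb R$, and $f=y'\circ y^{-1}$. The function $\theta(t,x):=y(t)$ is a solution on every rod.

Suppose that, on a time interval, $y$ is the flat output of a solution of the heat equation on a rod of length at least $\ell$. Lemma 7 and Cauchy's estimates on the disc $|z|\le\ell/2$ give, locally uniformly inside that interval,
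$$|y^{(i)}(t)|\le M(2i)!\,(2/\ell)^{2i}\le M\,(16/\ell^2)^i\,i!^2.$$
So $y$ is Gevrey of order 2, and it satisfies (5) if $\ell$ can be taken arbitrarily large. Both classes are stable under differentiation, inversion and composition. Hence $f$ belongs to the same class as $y$. ∎

## 6. Examples

For a state in $\mathcal R$, the function $w$ is the analytic continuation of the series (1). This allows some explicit computations.

- **Curve shortening flow.** For $\theta_t=\theta_{xx}/(1+\theta_x^2)$, the optical length is the length of the graph. The flow is thus conjugate to the heat equation on a rod as long as the curve. By Proposition 11, no fixed rod can serve this purpose. The translating solution $t-\log\cos x$ corresponds to $w=t+r^2/2$. The lower arc of a circle of radius $R>1$, centred at the origin, corresponds to
$$w(r)=R\sum_{i\ge0}\frac1{(2i-1)\,i!}\Bigl(\frac{r^2}{2R^2}\Bigr)^i.$$

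- **An integrable diffusion.** For $\theta_t=\theta^2\theta_{xx}$ with $\theta>0$, the substitution $w\bigl(\int_0^x d\zeta/\theta\bigr)=\theta(x)$ leads to the heat equation, as in Bluman and Kumei (1980). It preserves the flat output, so it coincides with $\Phi$ by the density argument of Proposition 11.

- **Steady states.** By Theorem 6, a state is steady exactly when $w$ is constant. All steady states therefore belong to $\mathcal R$, including those that are not analytic. The holomorphy in Theorem 9 is a property of $w$, and need not hold for $\theta$ itself.

The last example also shows that $\Phi$ need not be onto. For $\theta_t=\theta_{xx}-\theta^3$, the solution of $\theta''=\theta^3$ with $\theta'(0)=0$ and $\theta(0)$ large blows up before $x=1$. Large constants on $[-1,1]$ are thus outside the range. Theorem 6 reduces global controllability between smooth states to a problem for the heat equation constrained to this open range. Describing the range for a given $F$ remains open.

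## References

Bluman, G. and Kumei, S. (1980). On the remarkable nonlinear diffusion equation $(\partial/\partial x)[a(u+b)^{-2}(\partial u/\partial x)]-(\partial u/\partial t)=0$. *J. Math. Phys.*, 21.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 14.

Colton, D. (1977). The solution of initial-boundary value problems for parabolic equations by the method of integral operators. *J. Differential Equations*, 26.

Costin, O. and Tanveer, S. (2007). Nonlinear evolution PDEs in $\mathbb R^+\times\mathbb C^d$: existence and uniqueness of solutions, asymptotic and Borel summability properties. *Ann. Inst. H. Poincaré C*, 24.

Dardé, J. and Ervedoza, S. (2018). On the reachable set for the one-dimensional heat equation. *SIAM J. Control Optim.*, 56.

Ervedoza, S., Le Balc'h, K., and Tucsnak, M. (2022). Reachability results for perturbed heat equations. *J. Funct. Anal.*, 283.

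Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1995). Flatness and defect of non-linear systems: introductory theory and examples. *Internat. J. Control*, 61.

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1999). A Lie–Bäcklund approach to equivalence and flatness of nonlinear systems. *IEEE Trans. Automat. Control*, 44.

Hartmann, A. and Orsoni, M.-A. (2021). Separation of singularities for the Bergman space and application to control theory. *J. Math. Pures Appl.*

Kannai, Y. (1977). Off diagonal short time asymptotics for fundamental solutions of diffusion equations. *Comm. Partial Differential Equations*, 2.

Kellay, K., Normand, T., and Tucsnak, M. (2022). Sharp reachability results for the heat equation in one space dimension. *Anal. PDE*, 15.

Komatsu, H. (1979). The implicit function theorem for ultradifferentiable mappings. *Proc. Japan Acad. Ser. A*, 55.

Krstic, M. (2026). Feedback linearization of hyperbolic PDEs with Volterra nonlinearities. arXiv:2604.27400.

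Kumar, M., Liu, X., and Zhang, X. (2026). Quantitative linear approximation for controllability of quasi-linear parabolic equations. arXiv:2609.04969.

Laroche, B., Martin, P., and Rouchon, P. (2000). Motion planning for the heat equation. *Internat. J. Robust Nonlinear Control*, 10.

Laurent, C. and Rosier, L. (2020). Exact controllability of nonlinear heat equations in spaces of analytic functions. *Ann. Inst. H. Poincaré C*, 37; arXiv:1812.06637.

Lin Guo, Y.-J. and Littman, W. (1995). Null boundary controllability for semilinear heat equations. *Appl. Math. Optim.*, 32.

Lutz, D.A., Miyake, M., and Schäfke, R. (1999). On the Borel summability of divergent solutions of the heat equation. *Nagoya Math. J.*, 154.

Lynch, A.F. and Rudolph, J. (2002). Flatness-based boundary control of a class of quasilinear parabolic distributed parameter systems. *Internat. J. Control*, 75.

Martin, P., Rosier, L., and Rouchon, P. (2013). Null controllability of the 1D heat equation using flatness. arXiv:1303.2344.

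Martin, P., Rosier, L., and Rouchon, P. (2016). On the reachable states for the boundary control of the heat equation. *Appl. Math. Res. Express*, 2016.

Rainer, A. and Schindl, G. (2016). Equivalence of stability properties for ultradifferentiable function classes. *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A*, 110.

Seeley, R.T. (1964). Extension of $C^\infty$ functions defined in a half space. *Proc. Amer. Math. Soc.*, 15.

Smyshlyaev, A. and Krstic, M. (2004). Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. *IEEE Trans. Automat. Control*, 49.

Strohmaier, A. and Waters, A. (2022). Analytic properties of heat equation solutions and reachable sets. *Math. Z.*, 302.

Vazquez, R. and Krstic, M. (2008). Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II. *Automatica*, 44.
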